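\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{cor}{COROLLARY}[section]
\newtheorem{lem}{LEMMA}[section]
\theoremstyle{definition}
\newtheorem{assum}{ASSUMPTION}[section]
\numberwithin{equation}{section}
\newcommand{\Sh}{\widehat{\mathbb S}}
\newcommand{\I}{\mathrm I}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{Sharp power thresholds for kernelized Stein tests of Student errors in high-dimensional time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A main attraction of the kernelized Stein discrepancy in time series analysis is that it can test for multivariate Student errors. We ask how many observations the test needs to reject a $d$-dimensional $t_\nu$ distribution when the errors are in fact normal. For vector autoregressions with sample size $n\gg d^2$ and $d\to\infty$, the power of the bootstrap test tends to zero below an explicit threshold and to one above it. The threshold is $4d^4/(\nu-2)^2$ for the bandwidth of Luo et al.\ (2020), and a constant times $d^3$ for the usual median bandwidth. Both results follow from a limit theorem for the residual-based statistic under normal scale mixtures. Even with observed errors, the variance-standardized test needs $n$ of order $d^{5/2}$ for every translation-invariant kernel, and this order is attained. In contrast, a Stein test on the residual radii is valid and consistent whenever $n\gg d^2$.
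\end{abstract}

\noindent{\it Keywords and phrases}: Biased test; Estimation effect; High dimension; Kernelized Stein discrepancy; Multivariate $t$ distribution; Vector autoregression.

\section{Introduction}

Let $\{Y_t\}$ be a stationary vector autoregression (VAR) in $\mathbb R^d$ of fixed order $q\ge0$,
\begin{equation}\label{model}
Y_t=M+A_1Y_{t-1}+\cdots+A_qY_{t-q}+C^{1/2}\eta_t,
\end{equation}
where $C$ is positive definite and the errors $\eta_t$ are i.i.d.\ with density $p$, mean zero and covariance $\I_d$. Write $T_d(\nu)$ for the multivariate $t_\nu$ distribution with these two moments, and $p_0$ for its density. The hypotheses of interest are
\begin{equation}\label{hyp}
H_0:p=p_0\quad\text{versus}\quad H_1:p\ne p_0 .
\end{equation}

Luo et al.\ (2020) tested such hypotheses by applying the kernelized Stein discrepancy (KSD) of Liu et al.\ (2016) and Chwialkowski et al.\ (2016) to the residuals, with bootstrap critical values. For $d>2$, theirs was the only test in their comparison that could handle a Student null. Yet some of their rejection rates for this null lie below the nominal level. With $\nu=5$ and $n=100$, their Tables 1--2 report 0.4\% at level 1\% for normal errors with $d=2$, and 0.1\% at level 5\% for skew-normal errors with $d=5$. This suggests a basic question: as $d$ grows, how large must $n$ be for the test to tell normal errors, or Student errors with other degrees of freedom, from $T_d(\nu)$?

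Existing results do not answer it. For fixed $d$, kernel tests with estimated parameters were studied by Key et al.\ (2025), Br\"uck et al.\ (2025), and Huang and Niu (2025). The last two papers derived the null limit of the KSD statistic and proved consistency. For growing $d$, the estimation effect on scalar regression residuals was analyzed by Mammen (1996), but the work on kernel tests known to us concerns observed data. Yan and Zhang (2023) determined which moment differences a two-sample kernel test can detect. Huang et al.\ (2023) gave a general approximation for U-statistics and applied it to the KSD under normal mean shifts. Gogolashvili (2026) found the minimax scale for estimating the KSD and evaluated it for a normal target.

Score-based discrepancies also have known blind spots. Gorham and Mackey (2017) showed that a KSD can fail to control weak convergence when the target has a bounded score. Wenliang and Kanagawa (2020) observed that scores miss the weights of well-separated mixture components, and Liu et al.\ (2023) proved that the power of the KSD test can then fall to its level. Our starting point is that the last mechanism operates inside the unimodal law $T_d(\nu)$, because in high dimension its normal components occupy nearly disjoint spherical shells.

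This paper gives three results. First, we find the probability limit of the residual-based statistic under normal scale mixtures, allowing a data-dependent bandwidth. Over a long range of sample sizes the estimation effect, rather than the discrepancy, decides the test. The power against normal errors therefore tends to zero, not to the level, until $n$ crosses a sharp threshold of order $d^3$ or $d^4$. Second, we show that removing the estimation effect and optimizing over all translation-invariant kernels only lowers the order to $d^{5/2}$. Third, we show that a radial KSD test has neither defect.

Section 2 describes the test. Section 3 contains the first two results, Section 4 the third, and Section 5 some concluding remarks. All proofs are in the Appendices.

\section{KSD-based test statistic}

\subsection{Preliminaries}

The score of $T_d(\nu)$ is
\begin{equation}\label{score}
s(x)=\nabla\log p_0(x)=-\frac{(\nu+d)x}{\nu-2+\|x\|^2}.
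\end{equation}
For a positive definite kernel $k=k(x,x')$, put
\[
u(x,x')=s(x)^\top s(x')k+s(x)^\top\nabla_{x'}k+s(x')^\top\nabla_xk+\tr\nabla_{x,x'}k .
\]
The KSD is $\mathbb S(p,p_0)=Eu(\eta,\eta')$ with $\eta,\eta'$ independent from $p$. It vanishes when $p=p_0$. Except in Subsection 3.4, we take $k(x,x')=\exp\{-\|x-x'\|^2/(2\sigma^2)\}$.

\subsection{The bootstrap test}

Fit (\ref{model}) to $Y_{1-q},\dots,Y_n$ by least squares, with residuals $\widehat\varepsilon_t$. Let $\widehat C=n^{-1}\sum_t\widehat\varepsilon_t\widehat\varepsilon_t^\top$ and $\widehat\eta_t=\widehat C^{-1/2}\widehat\varepsilon_t$. We study
\[
\Sh=\frac1{n(n-1)}\sum_{i\ne j}u(\widehat\eta_i,\widehat\eta_j),
\]
which uses all residuals, as Luo et al.\ (2020) recommended in practice. Two bandwidth rules are of particular interest:
\begin{equation}\label{bw}
\widehat\sigma=\big(\operatorname{median}_{i<j}\|\widehat\eta_i-\widehat\eta_j\|\big)^\gamma,\qquad\gamma\in\{1,2\}.
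\end{equation}
The choice $\gamma=1$ is the usual rule of Liu et al.\ (2016). The choice $\gamma=2$ is the formula in Subsection 3.2 of Luo et al.\ (2020).

The bootstrap draws a stationary series from the fitted model with $T_d(\nu)$ errors, and recomputes the fit, the bandwidth and the statistic $\Sh^*$. For fixed $\alpha\in(0,1)$, let $c_\alpha$ be the conditional upper $\alpha$-quantile of $n\Sh^*$. It may be defined arbitrarily if the fitted model is unstable. The power is $\Lambda_n=P(n\Sh>c_\alpha)$. For $q=0$ the statistic is pivotal, so the bootstrap reproduces its null law exactly.

\section{Asymptotic theory}

\subsection{Technical assumptions}

We fix $\nu>4$ and let $d\to\infty$. The sample size and the model parameters depend on $d$. We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_F$ for the Hilbert--Schmidt norm. A prime on a random variable denotes an independent copy.

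\begin{assum}\label{a1}
The companion matrix $\mathbf A$ of $\{C^{-1/2}A_jC^{1/2}\}_{j\le q}$ satisfies $\|\mathbf A^j\|\le K_0\rho^j$ for all $j\ge0$, where $K_0$ and $\rho<1$ do not depend on $d$.
\end{assum}

\begin{assum}\label{a2}
$\eta_t=W_t^{1/2}Z_t$, where the pairs $(W_t,Z_t)$ are i.i.d.\ and $Z_t\sim N_d(0,\I_d)$ is independent of $W_t>0$. The law of $W=W_t$ does not depend on $d$, and

(i) $EW=1$, $EW^2<\infty$, and $EW^{-j}<\infty$ for all $j\ge1$;

(ii) $W+W'$ has a unique median $m(W)$.
\end{assum}

\begin{assum}\label{a3}
$n/d^2\to\infty$.
\end{assum}

Assumption \ref{a1} is uniform stability, and it is void for $q=0$. Assumption \ref{a2} covers normal errors ($W\equiv1$) and all Student errors with finite fourth moments. In particular, $H_0$ corresponds to $W_0=(\nu-2)/\chi^2_\nu$. Assumption \ref{a3} says that the sample size is of larger order than the number of parameters.

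\subsection{Asymptotics of $\Sh$}

For $\tau\ge0$, let $w_j=E(W^je^{-\tau W/2})$ and define
\begin{align*}
\beta(\tau,W)&=w_{-1}^2-2w_{-1}w_0+\tau\big(w_0^2\,EW^2-2w_0w_1\big),\\
\delta(\tau,W)&=\nu w_0-(\nu-2)w_{-1}+\tau w_1 .
\end{align*}

\begin{thm}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Let $\widehat\sigma$ be any random bandwidth with $d/\widehat\sigma^2\to\tau\in[0,\infty)$ in probability, and put $\widehat\lambda=n/(\widehat\sigma^2d^2)$. Then
\[
n\Sh/d=\beta(\tau,W)+\widehat\lambda\,\delta(\tau,W)^2+o_p(1+\widehat\lambda).
\]
Under $H_0$, $n\Sh/d=\beta(\tau,W_0)+o_p(1)$, whatever the order of $\widehat\lambda$.
\end{thm}

The term $\widehat\lambda\delta^2$ comes from the discrepancy, which is $\{\delta^2+o(1)\}/(\sigma^2d)$. It is so small because $s(\eta_t)$ is close to $-d\eta_t/\|\eta_t\|^2$, an expression free of $\nu$. The term $\beta$ is the estimation effect. Its first part comes from the intercept and its second from the covariance matrix. The autoregressive coefficients contribute nothing.

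\subsection{The power of the bootstrap test}

Let $\tau_W=1/m(W)$ if $\gamma=1$, and $\tau_W=0$ if $\gamma=2$. Write $\beta_W=\beta(\tau_W,W)$ and $\delta_W=\delta(\tau_W,W)$.

\begin{thm}\label{t2}
Suppose Assumptions \ref{a1}--\ref{a3} hold, the bandwidth is (\ref{bw}), and $\delta_W\ne0$.

(i) If $\beta_W>\beta_{W_0}$, then $\Lambda_n\to1$.

(ii) If $\beta_W<\beta_{W_0}$, put
\[
n^*=\frac{m(W)^\gamma(\beta_{W_0}-\beta_W)}{\delta_W^2}\,d^{2+\gamma}.
\]
Then $\Lambda_n\to0$ if $\limsup n/n^*<1$, and $\Lambda_n\to1$ if $\liminf n/n^*>1$.
\end{thm}

The threshold depends neither on $\alpha$ nor on the model parameters. The next result identifies which case occurs.

\begin{cor}\label{c1}
Suppose Assumptions \ref{a1}--\ref{a3} hold.

(i) Normal errors fall under Theorem \ref{t2}(ii) for every $\nu>4$ and both bandwidth rules, with
\[
n^*=\frac{12+8\sqrt e\,\beta_{W_0}}{25}\,d^3\quad(\gamma=1),\qquad n^*=\frac{4d^4}{(\nu-2)^2}\quad(\gamma=2).
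\]

(ii) Let $\gamma=2$, $J=EW^{-1}$ and $J_0=\nu/(\nu-2)$. If $J>J_0$, then $\Lambda_n\to1$. If $J<J_0$, then Theorem \ref{t2}(ii) holds with
\[
n^*=\frac{m(W)^2(J_0+J-2)}{(\nu-2)^2(J_0-J)}\,d^4 .
\]
\end{cor}

Thus, for $\gamma=2$ and $d^2\ll n\ll d^4$, the omnibus test acts as a one-sided test of the single number $EW^{-1}$. If the errors are $T_d(\nu_1)$ with $\nu_1>4$, the bootstrap p-value of $T_d(\nu)$ tends to zero for every $\nu>\nu_1$ and to one for every $\nu\in(4,\nu_1)$. In this range a large p-value is therefore no evidence for the chosen $\nu$. The application in Luo et al.\ (2020) has $d=3$ and $n=2275$, which is far from this range.

The zero power is not caused by omitting the diagonal from $\Sh$. The proof of Theorem \ref{t1} shows that including it adds $EW^{-1}$ to $\beta$, which widens the gap between Student and normal errors.

\subsection{Observed errors and other kernels}

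Now suppose that $\eta_1,\dots,\eta_n$ are observed. Let $k$ be any nonzero, twice continuously differentiable, translation-invariant positive definite kernel. It may be anisotropic and may depend on $n$ and $d$. Let $E_0$ and $E_1$ denote expectation under $T_d(\nu)$ and $N_d(0,\I_d)$, respectively, and abbreviate $u(\eta,\eta')$ to $u$. The statistic
\[
T_n=\frac{\sum_{i\ne j}u(\eta_i,\eta_j)}{\{2n(n-1)E_0u^2\}^{1/2}}
\]
has mean zero and variance one under $H_0$.

\begin{thm}\label{t3}
There is a constant $K$, depending only on $\nu$, such that for all $d\ge14$ and all such kernels,
\begin{equation}\label{snr}
E_1u\le Kd^{-5/2}(E_0u^2)^{1/2},\qquad E_1u^2\le K\,E_0u^2 .
\end{equation}
Moreover, for normal errors and every fixed $z>0$:

(i) if $n=o(d^{5/2})$, then $\limsup\,\sup_kP(T_n>z)\le K/(K+z^2)<1$;

(ii) if $n/d^{5/2}\to\infty$, then $P(T_n>z)\to1$ for the Gaussian kernel with $\sigma^2=d$.
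\end{thm}

Critical values based on a normal approximation or on Chebyshev's inequality have the form considered here. The obstacle comes from the statistic and not from the testing problem. Indeed, rejecting when $|\,\|\eta_1\|^2/d-1|\le d^{-1/4}$ uses one observation, and has size tending to zero and power tending to one.

\section{A radial KSD test}

The last remark points to the residual radii, whose use for testing fit is classical (Koziol, 1982). Define
\begin{equation}\label{ab}
a(r)=\frac{\nu+d}{\nu-2+dr},\qquad b(r)=d\{ra(r)-1\}=\frac{\nu r-(\nu-2)}{r+(\nu-2)/d}.
\end{equation}
Under $H_0$, the variable $\log(\|\eta_t\|^2/d)$ has density proportional to $e^{d\ell/2}(\nu-2+de^\ell)^{-(\nu+d)/2}$. Its score is $s_R(\ell)=-b(e^\ell)/2$, which retains $\nu$ in the limit. Let $\Sh_R$ be the univariate version of $\Sh$ with score $s_R$ and $\sigma=1$, computed from $\{\log(\|\widehat\eta_t\|^2/d)\}$.

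\begin{thm}\label{t4}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Under $H_0$, $n\Sh_R$ converges in distribution to a continuous law that depends only on $\nu$. If $W$ and $W_0$ have different laws, then $\Sh_R$ converges in probability to a positive constant.
\end{thm}

With the upper $\alpha$-quantile of the limit law as critical value, this test has asymptotic level $\alpha$. Its power tends to one against every alternative in Assumption \ref{a2}. Since it ignores directions, it should accompany $\Sh$ rather than replace it.

\section{Concluding remarks}

For a Student null in high dimension, the KSD carries little information about the mixing law, while the estimation effect depends strongly on it. The bootstrap reproduces the estimation effect of the null law. Hence alternatives with a smaller effect are accepted with probability tending to one until $n$ reaches order $d^3$ or $d^4$.

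Our thresholds are asymptotic, and we make no claim about their accuracy for $d=2$ or $5$. Skewed errors, conditionally heteroskedastic models and the range $n=O(d^2)$ are not covered.

\renewcommand{\thesection}{A}
\setcounter{equation}{0}\setcounter{subsection}{0}\setcounter{lem}{0}
\section*{Appendices}

\subsection{The expansion of $\Sh$}

Our statistics depend on the residuals only through their inner products, which are unchanged by $Y_t\mapsto C^{-1/2}(Y_t-EY_t)$. So we take $M=0$ and $C=\I_d$. Put
\[
x_t=\frac{\eta_t}{\sqrt d},\quad \widehat x_t=\frac{\widehat\eta_t}{\sqrt d},\quad r_t=\|x_t\|^2,\quad X_t=\frac{(Y_{t-1}^\top,\dots,Y_{t-q}^\top)^\top}{\sqrt d},\quad \epsilon=\frac d{\sqrt n}\to0,
\]
and $\mathcal E=(d/n)\sum_tx_tx_t^\top-\I_d$. Bars denote sample means. We drop the index $t$ for a generic copy and write $U=Z/\|Z\|$.

Below, $K$ is a generic constant and $\Gamma(r)$ a generic function of the form $K(1+r^{-j})$, both free of $d$. As $r=W\|Z\|^2/d$, we have $r\to W$ and $r^{-j}\to W^{-j}$ in $L^2$. Also, $\Gamma(r)(1+r^2)$ is uniformly integrable over large $d$.

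\begin{lem}\label{l1}
We have $h_t:=\widehat x_t-x_t=B_1x_t+B_2X_t+B_3$, where $B_1$ is symmetric and $B_2\bar X+B_3=-(\I_d+B_1)\bar x$. Moreover,

(i) $\|B_1\|_F+\|B_2\|_F=O_p(\epsilon)$, $\|B_3\|=O_p(n^{-1/2})$, and $B_1+\mathcal E/2$ has trace norm $O_p(\epsilon^2)$;

(ii) $\max_t\|h_t\|/\|x_t\|=o_p(1)$ and $n^{-1}\sum_t\Gamma(r_t)\|h_t\|^2=O_p(d/n)$.
\end{lem}

\noindent\textbf{Proof.}
Let $\tilde x_t\in\mathbb R^{qd}$ be $x_t$ padded with zeros, so that $X_t=\sum_{j\ge0}\mathbf A^j\tilde x_{t-1-j}$. Minkowski's inequality gives $E\|X_t\|^4\le K$ and $\|\bar X\|+\|\bar x\|=O_p(n^{-1/2})$.

The matrix $\Sigma=dE(X_tX_t^\top)$ has bounded norm, and so has its inverse. Indeed, $X_t$ is the sum of a function of earlier errors and a linear image of $(x_{t-1},\dots,x_{t-q})$. The inverse of this linear map is block triangular with the bounded blocks $\I_d,-A_1,\dots,-A_{q-1}$. Next,
\[
X_tX_t^\top-\Sigma/d=\sum_{j\ge0}\mathbf A^jN_{t-1-j}(\mathbf A^j)^\top,
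\]
where $N_t=\mathbf AX_t\tilde x_t^\top+\tilde x_tX_t^\top\mathbf A^\top+\tilde x_t\tilde x_t^\top-E(\tilde x_t\tilde x_t^\top)$ are martingale differences with $E\|N_t\|_F^2\le K$. Hence $S=(d/n)\sum_t(X_t-\bar X)(X_t-\bar X)^\top$ satisfies $\|S-\Sigma\|_F=O_p(\epsilon)$. Likewise $\|\mathcal E\|_F=O_p(\epsilon)$.

For $v_t=W_t$ or $v_t=\Gamma(r_t)$, we have
\begin{equation}\label{weighted}
\Big\|\frac1n\sum_tv_tX_tX_t^\top\Big\|+\Big\|\frac1n\sum_t\Gamma(r_t)x_tx_t^\top\Big\|=O_p(1/d).
\end{equation}
To see this, replace each summand by its conditional mean given the past. The resulting averages have norm $O_p(1/d)$. The replacement costs $O_p(n^{-1/2})=o_p(1/d)$ in $\|\cdot\|_F$.

The least squares error in $(A_1,\dots,A_q)$ is $\Delta=(d/n)\sum_tx_t(X_t-\bar X)^\top S^{-1}$. Since $E\|\sum_tx_tX_t^\top\|_F^2\le Kn$, we get $\|\Delta\|_F=O_p(\epsilon)$. Its operator norm is bounded by a standard martingale and covering argument; see, e.g., Simchowitz et al.\ (2018). For unit vectors $e_1,e_2$, the variable $e_1^\top x_tX_t^\top e_2$ is $N(0,W_t(e_2^\top X_t)^2/d)$ given the past and $W_t$. The exponential martingale gives
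\[
P\Big(\sum_te_1^\top x_tX_t^\top e_2>z,\ \Big\|\sum_tW_tX_tX_t^\top\Big\|\le\frac{Ln}d\Big)\le\exp\Big(-\frac{z^2d^2}{2Ln}\Big).
\]
Take a union bound over $1/4$-nets, which contain at most $9^{(q+1)d}$ pairs, and use (\ref{weighted}). This gives $\|\sum_tx_tX_t^\top\|=O_p(\sqrt{n/d})$, and so $\|\Delta\|=O_p(\sqrt{d/n})$.

Now $\widehat x_t=\widehat C^{-1/2}\{x_t-\bar x-\Delta(X_t-\bar X)\}$, where $\widehat C=\I_d+\mathcal E-d\bar x\bar x^\top-\Delta S\Delta^\top$. Set
\[
B_1=\widehat C^{-1/2}-\I_d,\qquad B_2=-\widehat C^{-1/2}\Delta,\qquad B_3=-\widehat C^{-1/2}\bar x-B_2\bar X .
\]
For symmetric $H$ with $\|H\|\le1/2$, the trace norm of $(\I_d+H)^{-1/2}-\I_d+H/2$ is at most $K\|H\|_F^2$. This proves (i).

The fourth moment of $(1+\|X_t\|)/\|x_t\|$ is bounded, so
\[
\max_t\|h_t\|/\|x_t\|\le\|B_1\|+(\|B_2\|+\|B_3\|)O_p(n^{1/4})=O_p(\sqrt\epsilon).
\]
The second claim of (ii) follows from (i) and (\ref{weighted}). \qed

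\medskip
Consider smooth maps $F=F_\kappa$ from $\mathbb R^d\setminus\{0\}$ to a Hilbert space, indexed by $\kappa$ in a fixed interval $[0,\bar\kappa]$. Call the family \emph{regular} if $F$ and its derivatives $DF$ and $D^2F$ have norm at most $\Gamma(r)$, and
\begin{equation}\label{factor}
DF_\kappa(x)[Bv]=\Pi_B\{v\otimes G_\kappa(x)\}
\end{equation}
for all matrices $B$ with $d$ rows and all vectors $v$. Here $\Pi_B$ is a linear map depending only on $B$, with $\|\Pi_B\|\le K\|B\|_F$. The function $G_\kappa$ is Hilbert-valued, with $\|G_\kappa\|\le\Gamma(r)$ and $\|\partial_\kappa G_\kappa\|\le\Gamma(r)(1+\sqrt r)$. Put
\[
\mathcal L_1h=E\,DF(x)[h],\qquad \mathcal L_2B=E\,DF(x)[Bx].
\]

\begin{lem}\label{l2}
For a regular family, uniformly in $\kappa$,
\[
\frac1{\sqrt n}\sum_t\{F(\widehat x_t)-F(x_t)\}=\sqrt n\,(\mathcal L_2B_1-\mathcal L_1\bar x)+O_p(\epsilon),
\]
and $n^{-1}\sum_t\|F(\widehat x_t)-F(x_t)\|^2=o_p(1)$.
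\end{lem}

\noindent\textbf{Proof.}
By Lemma \ref{l1}(ii), we may assume $\|h_t\|\le\|x_t\|/2$ for all $t$. The second claim follows from the mean value inequality and the same lemma. In the first claim, the second-order Taylor remainder is at most $n^{-1/2}\sum_t\Gamma(r_t)\|h_t\|^2=O_p(\epsilon)$.

Write $G_t=G_\kappa(x_t)$. By (\ref{factor}), the linear term equals
\[
\sqrt n\{\mathcal L_2B_1+\mathcal L_1(B_2\bar X+B_3)\}+\Pi_{B_1}V_1+\Pi_{B_2}V_2+\Pi_{B_3}V_3 ,
\]
where $V_1,V_2,V_3$ are $n^{-1/2}$ times the sums of the martingale differences
\[
x_t\otimes G_t-E(x\otimes G),\qquad X_t\otimes(G_t-EG),\qquad G_t-EG .
\]
Each satisfies $E\|V_i\|^2+E\|\partial_\kappa V_i\|^2\le K$. Because
\begin{equation}\label{sob}
\|V(\kappa_1)-V(\kappa_2)\|^2\le|\kappa_1-\kappa_2|\int_0^{\bar\kappa}\|\partial_\kappa V\|^2d\kappa ,
\end{equation}
we have $\sup_\kappa\|V_i\|=O_p(1)$. So the three last terms are $O_p(\epsilon)$. Finally, $B_2\bar X+B_3=-\bar x+O_p(\epsilon/\sqrt n)$ and $\|\mathcal L_1\|\le K$. \qed

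\medskip
We use the standard feature map of the Gaussian kernel,
\[
\Phi(z)=e^{-\|z\|^2/2}\bigoplus_{m\ge0}\frac{z^{\otimes m}}{\sqrt{m!}},\qquad\langle\Phi(z_1),\Phi(z_2)\rangle=e^{-\|z_1-z_2\|^2/2}.
\]
By translation invariance, $\|D^j\Phi\|\le K$ and $\|D^j\nabla\Phi\|\le K\sqrt d$ for $j\le2$. Until the end of Subsection A.2, let
\[
F_\kappa(x)=a(r)\,x\otimes\Phi(\kappa x)-\frac\kappa d(\nabla\Phi)(\kappa x).
\]
For $\kappa=\sqrt d/\sigma$, (\ref{score}) gives $u(\eta,\eta')=d\langle F_\kappa(x),F_\kappa(x')\rangle$. Hence, with $\widehat\kappa=\sqrt d/\widehat\sigma$,
\begin{equation}\label{quad}
\frac{(n-1)\Sh}d=\Big\|\frac1{\sqrt n}\sum_tF_{\widehat\kappa}(\widehat x_t)\Big\|^2-\frac1n\sum_t\|F_{\widehat\kappa}(\widehat x_t)\|^2 .
\end{equation}

\begin{lem}\label{l3}
(i) The family $F_\kappa$ is regular, and $\|\partial_\kappa F_\kappa\|\le\Gamma(r)(1+\sqrt r)$.

(ii) There are unit vectors $\mathbf e_d$ such that, uniformly in $\kappa\in[0,\bar\kappa]$,
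\[
\mu_\kappa:=EF_\kappa(x)=\kappa d^{-3/2}\{\delta(\kappa^2,W)\mathbf e_d+o(1)\}.
\]
Under $H_0$, $\mu_\kappa=0$.
\end{lem}

\noindent\textbf{Proof.}
(i) The $j$th derivative of $a$ is at most $Kr^{-1-j}$ in absolute value. This gives the bounds on $F$, $DF$, $D^2F$ and $\partial_\kappa F$.

Let $\Psi$ be $\Phi$ with its $m$th component multiplied by $\sqrt{m+1}$, and let Sym be the orthogonal projection onto symmetric tensors. Then $D\Phi(z)[h]=\mathrm{Sym}\{h\otimes\Psi(z)\}-(z^\top h)\Phi(z)$. Poisson moments give
\[
\|\Psi(\kappa x)\|^2=1+\kappa^2r,\qquad \|\partial_\kappa\Psi(\kappa x)\|^2=r(2+\kappa^2r).
\]
With $\dot a=da/dr$, and with $\Phi$ and $\Psi$ evaluated at $\kappa x$,
\begin{align*}
DF(x)[h]&=a\,h\otimes\Phi+\kappa a\,x\otimes\mathrm{Sym}(h\otimes\Psi)+Rh,\\
Rh&:=(2\dot a-\kappa^2a)(x^\top h)\,x\otimes\Phi-\kappa^2d^{-1}D\nabla\Phi[h].
\end{align*}
Here $\|R\|_F\le\Gamma(r)$ and $\|\partial_\kappa R\|_F\le\Gamma(r)(1+\sqrt r)$. So (\ref{factor}) holds with $G=(a\Phi,\ \kappa a\,x\otimes\Psi,\ R)$. On the first two components, $\Pi_B$ applies $B$ to one tensor factor and then permutes or symmetrizes, so its norm is at most $\|B\|$. On the third it sends $\sum_je_j\otimes R_j$ to $\sum_jR_jBe_j$, where $\{e_j\}$ is the standard basis. This map has norm at most $\|B\|_F$.

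(ii) Put $y=\kappa^2r/2$. The $m$th component of $F$ is
\[
\frac{\kappa^me^{-y}}{\sqrt{m!}}\big\{(a+\kappa^2/d)x^{\otimes(m+1)}-d^{-1}\nabla(x^{\otimes m})\big\}.
\]
Its mean vanishes for even $m$. For a homogeneous polynomial $Q$ of degree $m$, the divergence theorem gives $E\nabla Q(U)=(d+m-1)E\{UQ(U)\}$. So for $m=2j+1$ the mean is
\[
\frac\kappa d\,\frac{2^jj!}{\sqrt{(2j+1)!}}\,c_j\,EU^{\otimes(2j+2)},\qquad c_j=E\Big[\frac{e^{-y}y^j}{j!}\{b(r)+2y-2j\}\Big].
\]
For $j=0$ this is $\kappa d^{-3/2}c_0\mathbf e_d$ with $\mathbf e_d=\I_d/\sqrt d$. By (\ref{ab}), $c_0\to\delta(\kappa^2,W)$ uniformly in $\kappa$. Further,
\[
\|EU^{\otimes(2j+2)}\|^2=E(U^\top U')^{2j+2}=\frac{(2j+1)!!}{d(d+2)\cdots(d+2j)},
\]
so the other components have total squared norm
\[
\frac{\kappa^2}{d^3}\sum_{j\ge1}c_j^2\prod_{i=1}^j\frac{2i}{d+2i}.
\]
Poisson probabilities are at most one, so $|c_j|\le E|b(r)|+4j+2$. Each product tends to zero, and for $d\ge8$ it is at most $\binom{j+4}4^{-1}$. The sum therefore tends to zero uniformly in $\kappa$. The last claim is Stein's identity. \qed

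\subsection{Proofs of Theorems \ref{t1}--\ref{t2} and Corollary \ref{c1}}

\noindent\textbf{Proof of Theorem \ref{t1}.}
Let $\kappa_0=\sqrt\tau$ and $\bar\kappa=\kappa_0+1$.

\emph{Step 1: the estimation effect.} Let $\mathcal S_0$ be the space of symmetric $d\times d$ matrices with trace zero. For a square-integrable Hilbert-valued function $f$ of $(W,Z)$, define
\begin{align*}
L_1^fh&=E\{f\sqrt{d/W}\,Z^\top h\},& P_1f&=L_1^fx,\\
L_2^fB&=E\{f\,Z^\top BZ\}\quad(B\in\mathcal S_0),& P_2f&=\tfrac12L_2^f(dxx^\top-r\I_d).
\end{align*}
Since $E(Z^\top BZ)^2=2\|B\|_F^2$ on $\mathcal S_0$, Bessel's inequality gives
\begin{equation}\label{bessel}
\begin{split}
E\|P_1f\|^2&=\|L_1^f\|_F^2/d\le EW^{-1}\,E\|f\|^2,\\
E\|P_2f\|^2&=\tfrac12EW^2\,\|L_2^f\|_F^2\le EW^2\,E\|f\|^2 .
\end{split}
\end{equation}
Gaussian integration by parts, given $W$, shows that $\mathcal L_1=L_1^F$ and that $\mathcal L_2=L_2^F$ on $\mathcal S_0$.

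The kernel $\langle F(x),F(x')\rangle$ is orthogonally invariant. Hence the quadratic form $\|\mathcal L_2B\|^2$ is invariant under orthogonal conjugation, which acts irreducibly on $\mathcal S_0$. It must therefore equal $\|B\|_F^2\|L_2^F\|_F^2/\dim\mathcal S_0\le K\|B\|_F^2/d^2$.

For the identity matrix, $DF(x)[x]$ equals $x\otimes\Theta$, with $\|\Theta\|\le\Gamma(r)$, plus a term of norm at most $K\sqrt{r/d}$. Bessel's inequality gives $\|E(x\otimes\Theta)\|^2\le K/d$, so $\|\mathcal L_2\I_d\|\le K/\sqrt d$. Thus
\begin{equation}\label{opn}
\|\mathcal L_1\|\le K,\qquad\|\mathcal L_2B\|\le K\|B\|_F/d\quad\text{for all symmetric }B .
\end{equation}
By (\ref{opn}) and Lemma \ref{l1}(i), replacing $B_1$ by $-\mathcal E/2$ in Lemma \ref{l2} costs $O_p(\sqrt n\epsilon^2/d)=O_p(\epsilon)$. The part $(\bar r-1)\I_d$ of $\mathcal E$ contributes $O_p(d^{-1/2})$. Define the centered function $\widetilde F_\kappa=F_\kappa-\mu_\kappa-P_1F_\kappa-P_2F_\kappa$, and $V(\kappa)=n^{-1/2}\sum_t\widetilde F_\kappa(x_t)$. By (\ref{bessel}), $E\|\partial_\kappa V\|^2\le K$, so (\ref{sob}) gives $V(\widehat\kappa)=V(\kappa_0)+o_p(1)$. We conclude that
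\begin{equation}\label{lin}
\frac1{\sqrt n}\sum_tF_{\widehat\kappa}(\widehat x_t)=V(\kappa_0)+\sqrt n\,\mu_{\widehat\kappa}+o_p(1).
\end{equation}

\emph{Step 2: second moments at $\kappa=\kappa_0$.} Let $f=W^{-1/2}U\otimes\Phi(\kappa_0\sqrt W\,U)$. Then $E\|F-f\|^2\to0$, so by (\ref{bessel}) we may compute with $f$. With $\zeta=U^\top U'$ and $\varrho=\tau\sqrt{WW'}$,
\[
\langle f,f'\rangle=(WW')^{-1/2}e^{-\tau(W+W')/2}\,\zeta e^{\varrho\zeta}.
\]
Put $H=\|Z\|^2\|Z'\|^2(\zeta^2-1/d)$. The variable $\zeta$ is symmetric, with $dE\zeta^2=1$, $d^2E\zeta^4\to3$ and $d^2E\zeta^6\to0$. Therefore
\begin{align*}
E\{\langle f,f'\rangle Z^\top Z'\mid W,W'\}&\to(WW')^{-1/2}e^{-\tau(W+W')/2},\\
E\{\langle f,f'\rangle H\mid W,W'\}&\to2\tau e^{-\tau(W+W')/2}.
\end{align*}
The left sides are dominated by $(WW')^{-1/2}$ and $4\tau$, because $\varrho\le\tau(W+W')/2$ and $|\sinh\varrho\zeta|\le\varrho|\zeta|e^\varrho$. It follows that
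\begin{align*}
E\|P_1f\|^2&=E\{\langle f,f'\rangle Z^\top Z'/\sqrt{WW'}\}\to w_{-1}^2,\\
E\langle f,P_1f\rangle&=E\{\langle f,f'\rangle Z^\top Z'\sqrt{W/W'}\}\to w_{-1}w_0,\\
E\|P_2f\|^2&=\tfrac12EW^2\,E\{\langle f,f'\rangle H\}\to\tau w_0^2\,EW^2,\\
E\langle f,P_2f\rangle&=\tfrac12E\{\langle f,f'\rangle HW\}\to\tau w_0w_1 .
\end{align*}
Also $E\langle P_1f,P_2f\rangle=0$ by parity, and $\mu_{\kappa_0}\to0$. Hence
\begin{equation}\label{mom}
E\|F\|^2\to EW^{-1},\qquad E\|\widetilde F\|^2\to EW^{-1}+\beta(\tau,W).
\end{equation}

\emph{Step 3: concentration.} For a unit vector $g$,
\[
E\langle g,f\rangle^2\le(E\langle f,f'\rangle^2)^{1/2}\le K/\sqrt d .
\]
By (\ref{opn}), $E\langle g,P_1F\rangle^2+E\langle g,P_2F\rangle^2\le K/d$. So the covariance operator $\Omega$ of $\widetilde F$ has bounded trace and $\|\Omega\|\to0$. In particular, $\langle V(\kappa_0),\mathbf e_d\rangle=o_p(1)$.

The off-diagonal part of $\|V(\kappa_0)\|^2$ has mean zero and variance at most $2\|\Omega\|\tr\Omega\to0$. The diagonal part obeys the weak law of large numbers, since $\|\widetilde F\|^2\le\Gamma(r)(1+r^2)$ by (\ref{opn}). Thus $\|V(\kappa_0)\|^2=E\|\widetilde F\|^2+o_p(1)$. By Lemmas \ref{l2} and \ref{l3}(i), the last average in (\ref{quad}) is $E\|F\|^2+o_p(1)$.

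Finally, Lemma \ref{l3}(ii) gives $\sqrt n\,\mu_{\widehat\kappa}=\widehat\lambda^{1/2}\{\delta(\tau,W)\mathbf e_d+o_p(1)\}$, and this term is zero under $H_0$. Substituting (\ref{lin}) and (\ref{mom}) into (\ref{quad}) proves both claims. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t2}.}
The law of $\|x-x'\|^2$ converges to that of $W+W'$. A bounded U-statistic has variance $O(1/n)$, and $n^{-1}\sum_t\|h_t\|^2=o_p(1)$. So the empirical law of the $\|\widehat x_i-\widehat x_j\|^2$ has the same weak limit in probability. By Assumption \ref{a2}(ii), $\widehat\sigma^2/d^\gamma\to m(W)^\gamma$ in probability, and Theorem \ref{t1} applies with $\tau=\tau_W$.

These conclusions hold along every parameter sequence obeying Assumption \ref{a1}. They are therefore uniform over the parameters for given $(K_0,\rho)$. By the proof of Lemma \ref{l1}, the standardized fitted companion matrix is $\mathbf A+\mathbf D$ with $\|\mathbf D\|=o_p(1)$. Expanding the power gives $\|(\mathbf A+\mathbf D)^j\|\le K_0(\rho+K_0\|\mathbf D\|)^j$. With probability tending to one, the fitted model thus obeys Assumption \ref{a1} with $(1+\rho)/2$ in place of $\rho$. The null part of Theorem \ref{t1} now gives $c_\alpha/d\to\beta_{W_0}$ in probability. Hence
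\[
\frac{n\Sh-c_\alpha}d=\beta_W-\beta_{W_0}+\frac{n\delta_W^2}{m(W)^\gamma d^{2+\gamma}}+o_p\Big(1+\frac n{d^{2+\gamma}}\Big),
\]
and both parts follow. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{c1}.}
We have $\beta(0,W)=(J-1)^2-1$ and $\delta(0,W)=(\nu-2)(J_0-J)$, where $J\ge1$ by Jensen's inequality. This proves (ii). Taking $J=1$ and $m(W)=2$ proves (i) for $\gamma=2$.

For $\gamma=1$ and $W\equiv1$, we have $\tau_W=1/2$, $\beta_W=-\frac32e^{-1/2}$ and $\delta_W^2=\frac{25}4e^{-1/2}$. It remains to show that $\beta_{W_0}>\beta_W$. As $-(1+\tau)e^{-\tau}$ is increasing, it suffices to prove
\begin{equation}\label{two}
\beta(\tau,W_0)>-(1+\tau)e^{-\tau}\ \ (0<\tau\le1),\qquad 1<m(W_0)<2 .
\end{equation}

Let $v=\operatorname{Var}W_0>0$. Chebyshev's association inequality gives $w_1\le w_0$. Bennett's bound for the centered variable $1-W_0\le1$ gives $w_0\le\exp\{-\tau/2+v(e^{\tau/2}-1-\tau/2)\}$. Hence
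\begin{align*}
\beta(\tau,W_0)&\ge-w_0^2(1+\tau-\tau v)\\
&\ge-(1+\tau)e^{-\tau}\exp\Big[v\Big\{2\big(e^{\tau/2}-1-\tfrac\tau2\big)-\frac\tau{1+\tau}\Big\}\Big].
\end{align*}
For $0<\tau\le1$, the expression in braces is at most $0.3\tau^2-\tau/2<0$. This is the first claim in (\ref{two}).

By beta--gamma independence, $W_0+W_0'=2(\nu-2)/(GQ)$, where $G\sim\mathrm{Gamma}(\nu,1)$ is independent of $Q\in(0,1]$. Taking means gives $EQ^{-1}=(\nu-1)/(\nu-2)$. The median of $G$ lies in $(\nu-1/3,\nu)$ (Chen and Rubin, 1986). So $m(W_0)>2(\nu-2)/\nu>1$.

Let $g^*$ be the maximum of the density of $G$, attained at $N=\nu-1>3$. For $-1\le z\le2/3$, the density at $N+z$ is
\[
g^*(1+z/N)^Ne^{-z}\ge g^*(1+z/3)^3e^{-z}>0.8g^* .
\]
Consequently,
\begin{align*}
P(W_0+W_0'\le2)&\ge P(G\ge\nu-2)-g^*(\nu-2)E(Q^{-1}-1)\\
&\ge\tfrac12+\tfrac53(0.8g^*)-g^*>\tfrac12 .
\end{align*}
Thus $m(W_0)<2$, which completes (\ref{two}). \qed

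\subsection{Proofs of Theorems \ref{t3} and \ref{t4}}

\noindent\textbf{Proof of Theorem \ref{t3}.}
By Bochner's theorem, $k(x,x')=\int e^{i\omega^\top(x-x')}\pi(d\omega)$ for a finite symmetric measure $\pi$ with finite second moment. Let $\xi_\omega=\{s(\eta)+i\omega\}e^{i\omega^\top\eta}$ and $M_j=E_j(\xi_{\omega_1}\bar\xi_{\omega_2}^\top)$, where the bar is complex conjugation. Then
\begin{equation}\label{spec}
E_1u=\int\|E_1\xi_\omega\|^2\pi(d\omega),\qquad E_ju^2=\iint\|M_j\|_F^2\,\pi(d\omega_1)\pi(d\omega_2).
\end{equation}
We bound the integrands pointwise, so that the constants do not depend on $k$.

\emph{Step 1: a basic inequality.} Put $c=(\nu-2)/2$ and $V=1/W_0$, a gamma variable with shape $\nu/2$ and rate $c$. For $\theta\in\mathbb R^d$, let
\[
y=\|\theta\|^2/2,\qquad \varphi=\varphi(\theta)=E_0e^{i\theta^\top\eta}=Ee^{-y/V},\qquad g(v)=e^{-c(v-1)-y/v}.
\]
For $v-\sqrt{y/c}\in[1,2]$, we have $cv+y/v\le2\sqrt{cy}+2c$ and $v^{\nu/2-1}\ge1$. Integrating over this interval gives $\varphi\ge e^{-2\sqrt{cy}}/K$.

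For $v\ge1$, put $\varsigma=\sqrt{y/v}-\sqrt{cv}$. Then $g(v)=e^{c-2\sqrt{cy}-\varsigma^2}$ and $\sqrt y\le v(|\varsigma|+\sqrt c)$. Therefore
\begin{equation}\label{key}
(1+\|\theta\|)^4g(v)\le Kv^4\varphi\qquad(v\ge1).
\end{equation}

\emph{Step 2: the mean.} Write $s(\eta)=-\frac{\nu+d}2\,\eta\int_1^\infty e^{-(v-1)(c+\|\eta\|^2/2)}dv$. Gaussian integration gives $E_1e^{i\theta^\top\eta}=g(1)$ and
\begin{align}
E_1\{s\,e^{i\theta^\top\eta}\}&=-i\theta\,\frac{\nu+d}2\int_1^\infty v^{-d/2-1}g(v)\,dv,\label{m1}\\
E_1\{ss^\top e^{i\theta^\top\eta}\}&=\frac{(\nu+d)^2}4\int_1^\infty(v-1)v^{-d/2}\Big(\frac{\I_d}v-\frac{\theta\theta^\top}{v^2}\Big)g(v)\,dv.\label{m2}
\end{align}
An integration by parts in (\ref{m1}) cancels the leading term of $E_1\xi_\theta$, and leaves
\[
E_1\xi_\theta=-i\theta\int_1^\infty v^{-d/2}g(v)\Big(\frac\nu{2v}-c+\frac y{v^2}\Big)dv .
\]
By (\ref{key}), $\|E_1\xi_\theta\|\le K\varphi/d$ for $d\ge14$. So $E_1u\le Kd^{-2}\int\varphi^2d\pi$.

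Stein's identity gives $E_0(\xi_\omega\eta^\top)=-\varphi(\omega)\I_d$. Since $E_0(\eta^\top\eta')^2=d$, the Cauchy--Schwarz inequality yields
\[
d\int\varphi^2d\pi=E_0(u\,\eta^\top\eta')\le(dE_0u^2)^{1/2}.
\]
This proves the first inequality in (\ref{snr}), and shows that $E_0u^2>0$.

\emph{Step 3: the second moment.} Let $\theta=\omega_1-\omega_2$ and $\chi=\|\omega_1\|\|\omega_2\|$. Note that $\|\omega_1\|+\|\omega_2\|\le1+\|\theta\|+\chi$. Expanding $M_1$ and using (\ref{key})--(\ref{m2}) gives
\begin{equation}\label{up}
\|M_1\|_F\le K(1+\|\theta\|)^{-2}(\sqrt d+\chi)\varphi .
\end{equation}
Under $H_0$, Stein's identity gives $M_0=-E_0\{\nabla s\,e^{i\theta^\top\eta}\}+\varphi\,\omega_2\omega_1^\top$. Given $\eta$, the variable $V$ is gamma with shape $(\nu+d)/2$ and rate $c+\|\eta\|^2/2$. Hence
\[
-\nabla s=E(V\mid\eta)\I_d-\frac{2E(V^2\mid\eta)}{\nu+d+2}\,\eta\eta^\top ,
\]
and conditioning on $V$ gives
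\begin{equation}\label{M0}
M_0=\psi\I_d+\varphi\Big(\frac{2\theta\theta^\top}{\nu+d+2}+\omega_2\omega_1^\top\Big),\qquad\psi=\frac{\nu+d}{\nu+d+2}E(Ve^{-y/V}).
\end{equation}
By association and $EV\ge1$, we have $\psi\ge\varphi/2$. The matrix $M_0$ acts as $\psi$ on the orthogonal complement of $\omega_1$ and $\omega_2$, so $\|M_0\|_F\ge\sqrt{d-2}\,\psi$. Also $\chi\varphi\le\|M_0\|+\psi+\|\theta\|^2\varphi$. Together these give
\[
(\sqrt d+\chi)\varphi\le K(1+\|\theta\|)^2\|M_0\|_F .
\]
With (\ref{up}) and (\ref{spec}), this proves the second inequality in (\ref{snr}).

\emph{Step 4: the power.} The kernel $u$ is positive definite, so its first Hoeffding projection has variance at most $E_1u\,(E_1u^2)^{1/2}$; see also Theorem 2 of Gogolashvili (2026). Hoeffding's variance formula and (\ref{snr}) give
\[
0\le E_1T_n\le Knd^{-5/2},\qquad\operatorname{Var}_1T_n\le K(1+E_1T_n).
\]
Part (i) follows from Cantelli's inequality.

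For (ii), we have $\pi=N_d(0,\I_d/d)$, so (\ref{spec}) and (\ref{M0}) give $E_0u^2\le Kd$. Lemma \ref{l3}(ii) gives $E_1u=d\|\mu_1\|^2\sim9e^{-1}d^{-2}$. Thus $E_1T_n\to\infty$, and Chebyshev's inequality applies. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t4}.}
Let $\phi$ be the map $\Phi$ in dimension one, and let dots denote derivatives. Put $\Xi=s_R\phi+\dot\phi$ and $F(x)=\Xi(\log r)$. Then $(n-1)\Sh_R$ equals the right side of (\ref{quad}) for this $F$.

The function $s_R$ and its first two derivatives are at most $K(1+e^{-\ell})$ in absolute value, and $DF$ has rank one. So $F$ is regular, with $G=DF$ and $\Pi_B(v\otimes G)=GBv$. By symmetry, $\mathcal L_1=0$ and $\mathcal L_2B=2d^{-1}(\tr B)E\dot\Xi(\log r)$. Lemmas \ref{l1} and \ref{l2} give
\begin{equation}\label{rad}
\frac1{\sqrt n}\sum_tF(\widehat x_t)=\frac1{\sqrt n}\sum_t\big\{\Xi(\log r_t)-(r_t-1)E\dot\Xi(\log r)\big\}+o_p(1).
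\end{equation}
Let $L=\log W$ and $\Xi_\infty=s_\infty\phi+\dot\phi$, where $s_\infty(\ell)=\{(\nu-2)e^{-\ell}-\nu\}/2$ is the score of $\log W_0$. The summands in (\ref{rad}) lie in a fixed Hilbert space and converge in $L^2$ to
\[
\Upsilon=\Xi_\infty(L)-(W-1)E\dot\Xi_\infty(L).
\]
Similarly, $n^{-1}\sum_t\|F(\widehat x_t)\|^2\to E\|\Xi_\infty(L)\|^2$ in probability.

Under $H_0$ the summands are centered for every $d$. The central limit theorem in Hilbert space gives
\[
n\Sh_R\xrightarrow{d}\|\mathcal G\|^2-E\|\Xi_\infty(L)\|^2,
\]
where $\mathcal G$ is centered Gaussian with the covariance of $\Upsilon$. As $\|\Upsilon\|\to\infty$ when $W\to0$, this covariance is nonzero, and the limit law is continuous.

In general, (\ref{rad}) gives $\Sh_R\to\|E\Xi_\infty(L)\|^2$ in probability. If this limit is zero, then $E[\{s_\infty(L)+i\omega\}e^{i\omega L}]=0$ for every $\omega$, because the Gaussian spectral measure has full support. The law $Q$ of $L$ then satisfies $\dot Q=s_\infty Q$ in the sense of distributions. Its only probability solution is the law of $\log W_0$. \qed

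\begin{center}{\large\textbf{REFERENCES}}\end{center}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Br\"uck, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.

Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. {\it Statistics \& Probability Letters} {\bf 4}, 281--283.

Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. In {\it International Conference on Machine Learning}, 2606--2615.

Gogolashvili, D. (2026). Minimax estimation of kernel Stein discrepancy: trace versus Hilbert--Schmidt scales. arXiv:2607.03367.

Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. In {\it International Conference on Machine Learning}, 1292--1301.

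Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. In {\it Conference on Learning Theory}. arXiv:2302.05686.

Huang, Z. and Niu, Z. (2025). Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy. arXiv:2512.20007.

Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025). Composite goodness-of-fit tests with kernels. {\it Journal of Machine Learning Research} {\bf 26}(51), 1--60.

Koziol, J. A. (1982). A class of invariant procedures for assessing multivariate normality. {\it Biometrika} {\bf 69}, 423--427.

Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. In {\it International Conference on Machine Learning}, 276--284.

Liu, X., Duncan, A. B. and Gandy, A. (2023). Using perturbation to improve goodness-of-fit tests based on kernelized Stein discrepancy. In {\it International Conference on Machine Learning}. arXiv:2304.14762.

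Luo, D., Zhu, K., Gong, H. and Li, D. (2020). Testing error distribution by kernelized Stein discrepancy in multivariate time series models. arXiv:2008.00747.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. {\it Annals of Statistics} {\bf 24}, 307--335.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. In {\it Conference on Learning Theory}, 439--473.

Wenliang, L. K. and Kanagawa, H. (2020). Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.

Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. {\it Biometrika} {\bf 110}, 411--430.

\endgroup
\end{document}
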